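# Newton Boosting Trees Attain Fast Statistical Rates That First-Order Boosting Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree boosting libraries use the Hessian of the loss to choose their trees, and experiments suggest that this improves test accuracy. We prove that it can improve the statistical rate polynomially. We study Restricted Newton Descent for binary cross entropy, with the XGBoost penalty and clipped leaf values. First, without the penalty, the average training loss after $k$ rounds with learning rate $\eta\le 1/10$ exceeds that of the best tree by at most $3e^{-\eta k/2}$. This holds for every dataset and every family of trees, with no weak learner edge, strong convexity or bound on the logits. Second, we obtain an oracle inequality for the test risk with remainder $\widetilde{\mathcal O}(s/N)$ against every tree with $s$ splits. It holds for all distributions, needs no early stopping, and gives adaptive minimax rates up to logarithms. Third, first-order boosting and gradient regularized Newton boosting can have risk $\Omega(N^{-1/2})$ at every stopping time when the truth is a single stump. The same lower bound holds, on a tree with two splits, when the Hessian is used for the leaf values only.

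## 1 Introduction

Gradient boosting [9] chooses each tree by a least squares fit to the gradient. Newton boosting, introduced with LogitBoost [10] and used by XGBoost [6] and LightGBM [11], weights this fit by the Hessian. In a large comparison, Sigrist [14] found that Newton boosting usually predicts better than gradient boosting. It also beat the hybrid scheme that uses the Hessian only inside the leaves.

The existing theory of Newton boosting concerns the training loss. Zozoulenko, Falkowski, Cass and Gonon [19] formulated the method as Restricted Newton Descent, in which each round minimizes the quadratic model over a family of weak learners. They proved convergence rates for vanilla and gradient regularized Newton (GRN) boosting, and left generalization bounds as an open problem. Their rates depend on a cosine angle or edge measured along the trajectory, and describe how quickly the ensemble fits all of the labels, noise included. This leaves two questions. How quickly does Newton boosting fit the signal? Does the Hessian give an accuracy that more rounds of a first-order method cannot reach?

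**Contributions:** We answer both questions for binary cross entropy, with the best single tree as the benchmark.

- We prove a **global linear rate without a weak learner edge** (Theorem 3.5). Its constants are absolute, although the family of trees is not convex. The proof rests on an exact identity that compares boosting with Newton's method on a fixed partition.
- We prove an **oracle inequality** for the test risk (Theorem 4.1). One choice of hyperparameters competes with trees of every size, at all rounds beyond $\mathcal O(\log N)$. The class probabilities may be arbitrarily close to $0$ or $1$.
- We prove a **polynomial separation** (Theorems 5.2 and 5.3). On problems where Newton boosting has risk $\mathcal O(\log^2 N/N)$, gradient, GRN and hybrid boosting have risk $\Omega(N^{-1/2})$, even when tuned with knowledge of the distribution.

To our knowledge, these are the first fast generalization rates for Newton tree boosting, and the first proof that it can beat first-order tree boosting statistically.

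### 1.1 Related Literature

**Newton Boosting:** Linear rates for the training loss were proved under probability clamping [15] and under strong convexity [13, 19]. Global $\mathcal O(1/k^2)$ rates are known for GRN [19] and for an affine-invariant cubic scheme [20]. All of these depend on a weak learning constant. Theorem 3.5 does not, but its benchmark is the best tree, whereas theirs is the minimum over all ensembles.

**Statistical Rates in Boosting:** Zhang and Yu [18] proved consistency and rates for early-stopped greedy boosting. Minimax rates are known for spline and kernel learners [5, 16], under a lower bound on the curvature of the loss. Ki and Guntuboyina [12] study a global least squares estimator over the function class of XGBoost, not the boosting iterates. Oracle inequalities for a single penalized tree are classical [4, 7]. Our passage from training loss to test risk is the argument of Barron and Cover [2].

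**Square Loss and Log Loss:** Foster and Krishnamurthy [8] showed that least squares regression can fail to adapt to small variance where log loss regression succeeds. Our hard instances use their idea of placing a noisy region beside an almost deterministic one. In our setting, however, all the algorithms descend the same log loss.

## 2 Restricted Newton Descent with Penalized Trees

Let $(x_i,y_i)_{i=1}^N$ be a dataset with $N\ge2$ and $y_i\in\{0,1\}$. Write
$$\sigma(u)=\frac1{1+e^{-u}},\qquad h=\sigma(1-\sigma),\qquad l(u,y)=\log(1+e^u)-yu,\qquad L(F)=\sum_{i=1}^N l(F(x_i),y_i).$$
Note that $L$ is a sum, not an average. The loss $l$ is $1$-Lipschitz in $u$, and $h\le1/4$. Since $|h'|\le h$ (see [1]),
$$h(u+t)\le e^{|t|}h(u).\tag{1}$$

Fix $q\ge1$ binary tests on the feature space, for example thresholds on a grid. A *shape* is a binary tree whose internal nodes carry tests. A *tree* $f$ is a shape with a real value $w_j$ in each leaf, and $|f|$ is its number of splits. Let $\mathcal T$ be any finite set of shapes containing the shape with no split, and let $\mathcal F$ be the set of trees with shape in $\mathcal T$. For $\tau,\lambda\ge0$, the quadratic model and the XGBoost penalty are
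$$Q_k(f)=\sum_{i=1}^N\Big[\big(\sigma(F_k(x_i))-y_i\big)f(x_i)+\tfrac12h(F_k(x_i))f(x_i)^2\Big],\qquad P(f)=\tau|f|+\frac\lambda2\sum_jw_j^2 .$$

> **Algorithm 1 (Newton boosting).** Fix $0<\eta\le1/10$ and set $F_0=0$. For $k=0,1,2,\dots$:
> 1. Let $f_{k+1}$ minimize $Q_k(f)+P(f)$ over $f\in\mathcal F$ with leaf values in $[-2,2]$.
> 2. Set $F_{k+1}=F_k+\eta f_{k+1}$.

For a given shape, the optimal leaf values are the usual XGBoost values clipped to $[-2,2]$. Ties are broken arbitrarily throughout.

## 3 Global Convergence without a Weak Learner Edge

We compare Algorithm 1 with an ideal run that knows a target tree and performs damped Newton steps separately in each of its leaves. The algorithm may choose entirely different trees, so the two runs need not stay close. We show that its loss keeps up regardless. Omitted proofs are in Appendix A.

### 3.1 The Reference Path

For a target logit $c\in\mathbb R$, define
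$$z_c(a)=\frac{\sigma(c)-\sigma(a)}{h(a)},\qquad a_0=0,\qquad a_{k+1}=a_k+\eta z_c(a_k).$$

**Lemma 3.1.** *Every $a_k$ lies between $0$ and $c$. On that interval $|z_c|\le2$ and $-1\le z_c'<0$. Moreover,*
$$|z_c(a_k)|\le|c-a_k|\le e^{|c|-\eta k}.$$

### 3.2 A Comparison Potential

**Definition 3.2.** For a reference logit $a$, a deviation $\xi$ and a label $y$, let
$$\Delta(a,\xi)=\sigma(a+\xi)-\sigma(a),\qquad \Phi_{c,y}(a,\xi)=l(a+\xi,y)-l(a,y)+z_c(a)\,\Delta(a,\xi).$$

The last term vanishes as the reference path converges, which leaves a difference of losses. Its purpose is the following identity.

**Lemma 3.3.** *For all $a,\xi,c,y$,*
$$\partial_\xi\Phi=\sigma(a+\xi)-y+h(a+\xi)z_c(a),\qquad \partial_a\Phi=-z_c(a)\,\Delta(a,\xi)^2 .$$

*Proof.* The first formula is immediate. For the second, write $z=z_c(a)$. Then $z'=-1-z(1-2\sigma(a))$ and $h(a+\xi)-h(a)=\Delta\,(1-2\sigma(a)-\Delta)$. Hence
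$$\partial_a\Phi=\Delta+z'\Delta+z\Delta\,(1-2\sigma(a)-\Delta)=-z\Delta^2.\qquad\square$$

By the second formula, the potential cannot increase when both runs take the reference step, however far apart they are. By the first, deviating from that step costs the slope of the quadratic model, which is the function the weak learner minimizes. Both facts survive discretization with no error term.

**Proposition 3.4 (One-Step Comparison).** *Let $a$ lie between $0$ and $c$, let $v=z_c(a)$, and let $\xi\in\mathbb R$ and $|f|\le2$. Put $\psi(w)=(\sigma(a+\xi)-y)w+\frac12h(a+\xi)w^2$. For $0<\eta\le1/10$,*
$$\Phi_{c,y}\big(a+\eta v,\ \xi+\eta(f-v)\big)\le\Phi_{c,y}(a,\xi)+\eta\big(\psi(f)-\psi(v)\big).$$

Taking $c=a=0$ and summing over the data gives
$$L(F_k+\eta f)\le L(F_k)+\eta Q_k(f)\qquad\text{whenever }\|f\|_\infty\le2.\tag{2}$$

### 3.3 Convergence to the Best Tree

**Theorem 3.5 (Global Rate).** *The penalized loss $\mathcal L_k=L(F_k)+\eta\sum_{t=1}^kP(f_t)$ of Algorithm 1 is non-increasing. For every $G\in\mathcal F$ and every $k\ge0$,*
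$$\mathcal L_k\le L(G)+3Ne^{-\eta k/2}+\eta k\big(\tau|G|+2\lambda(|G|+1)\big).\tag{3}$$
*In particular, if $\tau=\lambda=0$, then*
$$\frac1NL(F_k)\le\inf_{G\in\mathcal F}\frac1NL(G)+3e^{-\eta k/2}.$$

*Proof.* Comparison with the zero tree gives $Q_k(f_{k+1})+P(f_{k+1})\le0$. Monotonicity then follows from (2).

Fix $k$ and put $R=\eta k/2$. Let $\bar G$ be $G$ with its leaves clipped to $[-R,R]$, so that $L(\bar G)\le L(G)+Ne^{-R}$. Let $a_t(x)$ be the reference path with target $\bar G(x)$, and let $v_t(x)=z_{\bar G(x)}(a_t(x))$. The function $v_t$ is a tree with the shape of $G$, and its leaves lie in $[-2,2]$ by Lemma 3.1. It is therefore a competitor in round $t$:
$$Q_t(f_{t+1})-Q_t(v_t)\le P(v_t)-P(f_{t+1})\le\tau|G|+2\lambda(|G|+1)-P(f_{t+1}).$$
Define $\Psi_t=\sum_i\Phi_{\bar G(x_i),y_i}\big(a_t(x_i),F_t(x_i)-a_t(x_i)\big)$, so that $\Psi_0=0$. Summing Proposition 3.4 over the data and the rounds gives
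$$\Psi_k+\eta\sum_{t=1}^kP(f_t)\le\eta k\big(\tau|G|+2\lambda(|G|+1)\big).$$
By Lemma 3.1, both $|v_k|$ and $|a_k-\bar G|$ are at most $e^{R-\eta k}=e^{-R}$. Since $l$ is $1$-Lipschitz and $|\Delta|\le1$, we get $\Psi_k\ge L(F_k)-L(\bar G)-2Ne^{-R}$. This proves (3). $\square$

**Remark 3.6.** For $\tau=\lambda=0$, the proof uses only that $\varphi\circ G\in\mathcal F$ for every $G\in\mathcal F$ and every continuous $\varphi:\mathbb R\to\mathbb R$. For any such class, $\mathcal O(\log(1/\varepsilon))$ bounded weighted least squares fits therefore match its best average log loss to within $\varepsilon$.

## 4 Generalization of Newton Boosting

Now let the data be i.i.d. copies of $(X,Y)$, and let $p^*(x)=\mathbb P(Y=1\mid X=x)\in[0,1]$. The tests and the family $\mathcal T$ are fixed before the data are drawn. For $p=\sigma\circ F$, the squared Hellinger risk and the excess log loss are
$$\mathsf H^2(F)=\mathbb E_X\Big[1-\sqrt{p^*p}-\sqrt{(1-p^*)(1-p)}\Big],\qquad \mathsf{KL}(F)=\mathbb E_X\Big[p^*\log\frac{p^*}{p}+(1-p^*)\log\frac{1-p^*}{1-p}\Big].$$
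These two risks agree up to a logarithm after clipping. Indeed, for probability measures $\nu\ll\nu'$ with $\mathsf H^2=1-\int\sqrt{d\nu\,d\nu'}$, one has $2\mathsf H^2\le\mathsf{KL}(\nu\|\nu')\le(4+2\log\|d\nu/d\nu'\|_\infty)\mathsf H^2$ [3, Lemma 5]. Let $F^{\rm clip}$ be $F$ with its probabilities clipped to $[1/N,1-1/N]$. The triangle inequality then gives
$$2\mathsf H^2(F)\le\mathsf{KL}(F),\qquad \mathsf{KL}(F^{\rm clip})\le(8+4\log N)\big(\mathsf H^2(F)+1/N\big).\tag{4}$$

Set $\Lambda=\log(2qN)$ and $K=\lceil(2/\eta)\log N\rceil$. The proofs for this section are in Appendix B.

**Theorem 4.1 (Oracle Inequality).** *The following hold for every distribution of $(X,Y)$.*

1. *If $\tau=8\Lambda/\eta$ and $0\le\lambda\le\tau$, then*
$$\mathbb E\sup_{k\ge K}\mathsf H^2(F_k)\le\inf_{G\in\mathcal F}\Big\{\frac12\mathsf{KL}(G)+\frac{40(|G|+1)\Lambda\log N}{\eta N}\Big\}.$$
2. *If $\tau=\lambda=0$ and all shapes in $\mathcal T$ have at most $s$ splits, then*
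$$\mathbb E\,\mathsf H^2(F_K)\le\frac12\inf_{G\in\mathcal F}\mathsf{KL}(G)+\frac{40(s+1)\Lambda\log N}{\eta N}.$$

Neither bound depends on the magnitude of the leaves of $G$. In part 1, the algorithm is not told the size of $G$, and it may be run indefinitely.

**Corollary 4.2 (Adaptive Rates).** *Let $X\in[0,1]^d$. Use the tests $x_j\le i/N$ for $1\le i\le N$ and $1\le j\le d$, and let $\mathcal T$ contain all shapes with at most $N$ splits. Suppose that $\arcsin\sqrt{p^*}$ depends on $d_0$ coordinates and is $\alpha$-Hölder in the maximum norm with constant $M$, where $0<\alpha\le1$. With $\eta=1/10$ and the parameters of Theorem 4.1(1),*
$$\mathbb E\sup_{k\ge K}\mathsf H^2(F_k)\le C_{d_0}\Big(M^{\frac{2d_0}{2\alpha+d_0}}N^{-\frac{2\alpha}{2\alpha+d_0}}+\frac1N\Big)\log N\,\log(dN).$$

The exponent of $N$ is minimax optimal [17], and the algorithm knows none of $\alpha$, $M$ and $d_0$. If the logit is Hölder with constant $1$ and $p^*\le\varepsilon$, one may take $M=\sqrt\varepsilon$. The bound therefore improves automatically for rare events.

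## 5 Lower Bounds for First-Order Boosting

We now remove the Hessian from the model, or flatten it by regularization. The proofs are in Appendix C.

**Definition 5.1.** A **flat boosting scheme** starts at $F_0=0$ and sets $F_{k+1}=F_k+\eta_kf_{k+1}$, where $0<\eta_k\le4$ and $f_{k+1}$ minimizes
$$\sum_{i=1}^N\Big[\big(\sigma(F_k(x_i))-y_i\big)f(x_i)+\tfrac12d_k(x_i)f(x_i)^2\Big]+\tau|f|\tag{5}$$
over trees with shape in $\mathcal T_k$. Here $\tau\ge0$, the weights $d_k$ take values in $[1,3]$, and $\mathcal T_k$ is any finite family containing all shapes with at most one split.

Gradient boosting with any limit on depth or leaves is the case $d_k=1$. GRN [19] uses the weights $h+C\sqrt{M\|g_k\|}$, where $\|g_k\|$ is the root mean square gradient. On the instance below it is a flat scheme after rescaling, provided $C^2M\ge1/4$. For large $N$ this includes every choice allowed by its convergence theorem.

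**Theorem 5.2 (Separation I).** *There is an absolute constant $c>0$ with the following property. For all large $N$, there are at most $\sqrt N$ tests and a distribution for which $p^*$ is a stump, such that with probability $1-o(1)$ every flat boosting scheme satisfies*
$$\inf_{k\ge0}\mathsf H^2(F_k)\ge cN^{-1/2}.$$

The event does not depend on the scheme. The penalty, weights, learning rates, families and stopping time may therefore all be chosen with knowledge of the data and the distribution. On the same instance, Theorem 4.1 gives risk $\mathcal O(\log^2N/N)$ for Newton boosting with $\eta=1/10$, even with stumps.

The mechanism is as follows. Suppose that a region holding half of the data has $p^*=0$ and current prediction $p$. Isolating it has first-order gain of order $Np^2$, while a split on pure noise has gain of order $1$. Once $p$ falls below $N^{-1/2}$, a flat scheme must either stop or fit the noise. The Newton gain of the same region has order $Np$, which stays above the noise until $p$ is about $1/N$.

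Newton leaf values alone do not repair this. **Hybrid boosting**, as in [9], chooses the shape by (5) with $d_k=1$, among all shapes with at most $s$ splits. We let it fill the leaves as Algorithm 1 does with $\lambda=0$, and use learning rates $0<\eta_k\le1/10$.

**Theorem 5.3 (Separation II).** *There is an absolute constant $c>0$ with the following property. For all large $N$, there are $N+2$ tests and a distribution for which $p^*$ is a tree with two splits, such that with probability $1-o(1)$ hybrid boosting satisfies $\inf_k\mathsf H^2(F_k)\ge cN^{-1/2}$ for all $\tau$, $s$ and $(\eta_k)$.*

Newton boosting again has risk $\mathcal O(\log^2N/N)$. By (4), both separations also hold for the excess log loss, with one more logarithm in the upper bound.

## 6 Practical Considerations

Algorithm 1 uses only existing XGBoost options: the learning rate, the penalties `gamma` and `lambda`, and `max_delta_step` equal to $2$. Our results distinguish two ways of stabilizing Newton boosting. Clipping the leaves keeps the fast rate. Adding a constant to every sample Hessian, as GRN effectively does on noisy labels, can lose it.

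As in [19], each round minimizes over $\mathcal F$ exactly. Standard split finding does this for stumps. Bottom-up pruning does it for subtrees of a fixed hierarchy, and dynamic programming does it for dyadic trees in fixed dimension [4, 7]. Greedy growth of deep trees is not exact in general. If the tree chosen in round $t$ misses the best objective on the shape of $G$ by $\varepsilon_t$, the same proof gives (3) with the extra term $\eta\sum_{t<k}\varepsilon_t$.

## Conclusion, Limitations, and Future Work

Newton boosting reaches the loss of the best tree in logarithmically many rounds, uniformly over datasets and class probabilities. This yields fast, adaptive generalization rates, which gradient, GRN and hybrid boosting can miss by a polynomial factor.

The results have several limitations. The benchmark is a single tree, of arbitrary size, so they do not capture the advantage of ensembles on additive targets. They cover two classes and exact tree selection. The lower bounds keep the split penalty fixed across rounds, and Theorem 5.3 limits the number of leaves, not the depth. Greedy trees and multiclass cross entropy are the main cases left open.

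## A Convergence Rate Proofs

Negating $c,a,\xi,f$ and replacing $y$ by $1-y$ leaves both statements below unchanged. We therefore assume $c\ge0$ and write $z=z_c$.

**Proof of Lemma 3.1.** With $\pi=\sigma(c)$,
$$z(a)=\pi(1+e^{-a})-(1-\pi)(1+e^a)=\frac{\pi}{\sigma(a)}\big(1-e^{a-c}\big).$$
The function $-z'(a)=\pi e^{-a}+(1-\pi)e^a$ is positive and convex, and equals $1$ at $a=0$ and at $a=c$. Hence $-1\le z'<0$ on $[0,c]$. On this interval $1\le\pi/\sigma(a)\le2$, and $z(c)=0$. With $\delta=c-a$ it follows that
$$1-e^{-\delta}\le z(a)\le\min\{\delta,2\}.$$
In particular, the path stays in $[0,c]$.

Let $\delta_k=c-a_k$. Convexity gives $e^{-\eta t}\le1-(1-e^{-\eta})t$ for $t\in[0,1]$. Applying this at $t=1-e^{-\delta_k}$ yields
$$e^{\delta_{k+1}}-1\le e^{\delta_k}e^{-\eta(1-e^{-\delta_k})}-1\le e^{-\eta}\big(e^{\delta_k}-1\big).$$
Thus $\delta_k\le e^{\delta_k}-1\le e^{c-\eta k}$. $\square$

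**Proof of Proposition 3.4.** Write $a'=a+\eta v$, $u=f-v$, $\bar h=h(a+\xi)$ and $D=|\Delta(a,\xi)|$. For $b\in[a,a']$ we have $b-a\le0.2$, and Lemma 3.1 gives $0.9v\le z(b)\le v$. Since $\Delta(b,\xi)=\int_0^\xi h(b+t)\,dt$, inequality (1) gives
$$e^{-0.2}D\le|\Delta(b,\xi)|\le e^{0.2}D,\qquad h(b+\xi)\le e^{0.2}\bar h .$$
Integrate $\partial_a\Phi=-z\Delta^2$ and $\partial_a\partial_\xi\Phi=-2z\Delta\,h(\cdot+\xi)$ over $[a,a']$. As $0.9e^{-0.4}\ge0.6$ and $2e^{0.4}\le3$, we obtain
$$\Phi(a',\xi)-\Phi(a,\xi)\le-0.6\,\eta v^2D^2,\qquad |\partial_\xi\Phi(a',\xi)-\partial_\xi\Phi(a,\xi)|\le3\eta v^2D\bar h .$$

For $\zeta$ between $\xi$ and $\xi+\eta u$, the point $a'+\zeta$ lies between $a+\xi+\eta v$ and $a+\xi+\eta f$. It is thus within $0.2$ of $a+\xi$, and
$$\partial_\xi^2\Phi(a',\zeta)=h(a'+\zeta)+z(a')h'(a'+\zeta)\le3e^{0.2}\bar h\le4\bar h .$$
By Lemma 3.3, $u\,\partial_\xi\Phi(a,\xi)=u\psi'(v)=\psi(f)-\psi(v)-\frac12\bar hu^2$. Taylor's formula in $\xi$ now gives
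$$\frac{\Phi(a',\xi+\eta u)-\Phi(a,\xi)}{\eta}\le\psi(f)-\psi(v)-0.6v^2D^2-\tfrac12\bar hu^2+3\eta v^2D\bar h|u|+2\eta\bar hu^2 .$$
Because $v\sqrt{\bar h}\le1$ and $\eta\le0.1$, the last two terms sum to at most
$$0.3\,(vD)\big(\sqrt{\bar h}\,|u|\big)+0.2\,\bar hu^2\le0.15\,v^2D^2+0.35\,\bar hu^2 .$$
The two negative terms absorb this. $\square$

## B Generalization Proofs

Let $L^*=-\sum_i\log\mathbb P(Y=y_i\mid X=x_i)$. For fixed $G$ we have $\mathbb E[L(G)-L^*]=N\,\mathsf{KL}(G)$.

**Lemma B.1.** *There is a random variable $Z>0$ with $\mathbb EZ\le1$ such that the following holds. Let $F$ be a constant plus a sum of trees, each with at least one split and with leaves in $[-0.2,0.2]$. If the trees have $S\le N-1$ splits in total, then*
$$N\mathsf H^2(F)\le\tfrac12\big(L(F)-L^*\big)+4(S+1)\Lambda+4+\log Z .$$

*Proof.* Let $\mathcal G_S$ be the set of such functions with $S$ splits whose constant lies in $[-2N,2N]$ and whose constant and leaves are multiples of $N^{-2}$.

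There are at most $2^S$ ways to divide the splits among the trees, and then at most $(4q)^S$ choices of shapes. There are at most $2S$ leaves, with at most $N^2$ values each, and at most $4N^4$ constants. Hence $2^{S+1}|\mathcal G_S|\le(16qN^4)^{S+1}\le e^{4(S+1)\Lambda}$.

For fixed $F'$, independence gives $\mathbb E\,e^{-(L(F')-L^*)/2}=(1-\mathsf H^2(F'))^N\le e^{-N\mathsf H^2(F')}$. Therefore
$$Z=\sum_{S=0}^{N-1}\sum_{F'\in\mathcal G_S}\exp\Big(N\mathsf H^2(F')-\tfrac12\big(L(F')-L^*\big)-4(S+1)\Lambda\Big)$$
has mean at most $1$. Each term is at most $Z$, which proves the claim on $\mathcal G_S$ without the additive $4$.

For general $F$, first clip its constant to $[-2N,2N]$. If this changes $F$, then all logits have the same sign and magnitude at least $N$, both before and after. So $L$ increases by at most $Ne^{-N}\le1$, and $\mathsf H^2$ changes by at most $2e^{-N/2}\le2/N$.

Next, round the constant and the leaves towards zero. This moves $F$ uniformly by at most $(S+1)N^{-2}\le1/N$, which changes $L$ by at most $1$ and $\mathsf H^2$ by at most $1/N$. The result lies in $\mathcal G_S$, and the total cost is at most $4$. $\square$

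**Proof of Theorem 4.1.** Let $S_k=\sum_{t\le k}|f_t|$. After merging the trees with no split into one constant, $F_k$ has the form required by Lemma B.1. We use $3Ne^{-\eta K/2}\le3$ and $\eta K\le3\log N$, together with $4\Lambda+5.5\le8\Lambda\le2\Lambda\log N/\eta$.

In part 1, we have $L(F_k)+8\Lambda S_k\le\mathcal L_k\le\mathcal L_0=N\log2$, so $S_k\le N-1$. For $k\ge K$ and $G\in\mathcal F$, Lemma B.1 and Theorem 3.5 give
$$\begin{aligned}N\mathsf H^2(F_k)&\le\tfrac12(\mathcal L_K-L^*)+4\Lambda+4+\log Z\\&\le\tfrac12\big(L(G)-L^*\big)+\tfrac92\tau(|G|+1)\log N+4\Lambda+5.5+\log Z.\end{aligned}$$
The right side does not depend on $k$. Take expectations, and use $\mathbb E\log Z\le0$ and $\frac92\tau=36\Lambda/\eta$.

In part 2, the claimed bound exceeds $1$ if $Ks\ge N$. Otherwise $S_K\le Ks\le N-1$, and the same two results give
$$N\mathsf H^2(F_K)\le\tfrac12\big(L(G)-L^*\big)+12s\Lambda\log N/\eta+4\Lambda+5.5+\log Z .$$
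Take expectations again. $\square$

**Proof of Corollary 4.2.** Let $r=\max\{1,\lceil(M^2N)^{1/(2\alpha+d_0)}\rceil\}$. If $r^{d_0}>N$, the bound is trivial for a suitable $C_{d_0}$. Otherwise, cut each active coordinate at grid points into $r$ intervals of length at most $2/r$. This gives a shape with $r^{d_0}$ leaves.

In each leaf, predict the value of $p^*$ at one of its points. The squared Hellinger distance between probabilities $\sin^2\vartheta$ and $\sin^2\vartheta'$ is $1-\cos(\vartheta-\vartheta')$, so this predictor has $\mathsf H^2\le2M^2r^{-2\alpha}$. By (4), its clipped version $G\in\mathcal F$ has $\mathsf{KL}(G)\le(8+4\log N)(2M^2r^{-2\alpha}+1/N)$. Insert $G$ into Theorem 4.1(1). $\square$

## C Lower Bound Proofs

For a feature value $x$, called a *cell*, let $n_x$ be its number of samples and $\bar y_x$ their mean label. Let $p_x=\sigma(F(x))$ and $r_x=p_x-\bar y_x$, and write $\|f\|^2=\sum_xn_xf(x)^2$. The squared Hellinger distance between probabilities $p$ and $p'$ is at least $(p-p')^2/2$. If $p'=0$, it is at least $p/2$. The letters $c$ and $C$ denote positive absolute constants.

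### C.1 Proof of Theorem 5.2

Let $m$ be the largest power of two with $m\le\sqrt N$. The cells are $0,1,\dots,m$, with
$$\mathbb P(X=0)=\tfrac12,\quad p^*(0)=0,\qquad\qquad\mathbb P(X=j)=\tfrac1{2m},\quad p^*(j)=\tfrac12\quad(j\ge1).$$
Let $\chi_1,\dots,\chi_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix, with $\chi_1\equiv1$. The tests are the sets $S_i=\{j\ge1:\chi_i(j)=1\}$. The test $S_1$ isolates cell $0$, so $p^*$ is a stump.

Put $e_j=\bar y_j-\frac12$ for $j\ge1$. Given positive counts, the variables $n_je_j^2$ are independent, with mean $1/4$ and bounded variance. By the Chernoff and Chebyshev inequalities, with probability $1-o(1)$ we have, for all $j\ge1$,
$$\frac N3\le n_0\le\frac{2N}3,\qquad\frac N{3m}\le n_j\le\frac Nm,\qquad|e_j|\le0.1,\qquad\frac m5\le\sum_{j\ge1}n_je_j^2\le\frac m3 .$$
We work on this event.

Let $L^0$ be the loss on cell $0$. Let $L^+$ be the loss on the other cells minus its value at $F=0$, and put $E=L^0+L^+$. The Bernoulli divergence between $\bar y_j$ and $1/2$ lies in $[2e_j^2,4e_j^2]$, so
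$$-2m\le\min L^+\le-0.4m .$$
Also, $L^0\le2n_0p_0$ when $p_0\le1/2$.

Consider a round with tree $f$. Split the quadratic part of (5) in the same way, as $Q=Q^0+Q^+$. Define the *gain* $\Gamma=\sum_jn_jd_k(j)f(j)^2$. Optimality of the leaves gives $Q(f)=-\Gamma/2$ and $|f|\le1$. Since $h\le1/4$, $\eta_k\le4$ and $d_k\ge1$,
$$E(F_{k+1})\le E(F_k)-\tfrac12\eta_k\Gamma,\qquad L^+(F_{k+1})\le L^+(F_k)+\eta_kQ^+(f).\tag{6}$$
If $f$ has a split, then $\Gamma\ge2\tau$, and $Q(f)\le Q(t)$ for every stump $t$.

**Step 1: if $E(F_k)\le-m/5$, the risk is at least $cN^{-1/2}$ from round $k$ on.** By (6), the hypothesis persists. The inequality $\log t\le t-1$ gives
$$\frac m5\le-L^+\le4\sum_{j\ge1}n_je_j\big(p_j-\tfrac12\big).$$
By Cauchy–Schwarz, $\sum_{j\ge1}n_j(p_j-\frac12)^2\ge3m/400$. Since $n_j\le N/m$, this gives $\mathsf H^2\ge cm/N$.

**Step 2: if $f$ has a split and $\Gamma\le10^{-5}$, then $E(F_k)\le-m/5$.** Compare $f$ with the best multiples of $\mathbf 1_{\{0\}}$ and of $\mathbf 1_{S_i}$. This shows that $n_0p_0$ and all the sums $|\sum_{j\in S_i}n_jr_j|$ are at most $\sqrt{3\Gamma N}\le0.01\sqrt N$.

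Since $\chi_i=2\cdot\mathbf 1_{S_i}-\mathbf 1_{S_1}$, Parseval's identity gives $\sum_{j\ge1}(n_jr_j)^2\le0.0009N$. Hence $|r_j|\le0.09$ and $\sum_{j\ge1}n_jr_j^2\le0.003m$. In particular $p_j\in[0.3,0.7]$, so the divergence between $\bar y_j$ and $p_j$ is at most $r_j^2/(p_j(1-p_j))\le5r_j^2$. Therefore
$$E\le-0.4m+0.015m+0.02\sqrt N\le-m/5 .$$

**Step 3: the initial phase.** Let $\bar\tau=\max\{\tau,1\}$ and $\theta=60\sqrt{\bar\tau/N}$. We claim that $Q^+(f)\le0$ whenever $p_0>\theta$.

Put $d_0=d_k(0)$ and $z_0=-p_0/d_0$. The stump $z_0\mathbf 1_{\{0\}}$ minimizes $Q^0$ and has $Q^+=0$. Comparison with it proves the claim when $f$ has a split.

Suppose instead that $f$ is a constant $w$ and that $Q^+(f)>0$. The same comparison gives $\frac12n_0d_0(w-z_0)^2\le\tau$. With $D=\sum_{j\ge1}n_jd_k(j)\ge N/3$, stationarity in $w$ gives
$$0<Q^+(f)=-n_0d_0(w-z_0)w-\tfrac12Dw^2 .$$
Thus $|w|\le12|w-z_0|$, and $p_0=d_0|z_0|\le13d_0|w-z_0|\le13\sqrt{18\tau/N}\le\theta$. This proves the claim.

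Let $k_1$ be the first index with $p_0\le\theta$, possibly infinite. A round moves a logit by at most $4$. So for $k\le k_1$ we have $p_0\ge\min\{1/2,e^{-4}\theta\}\ge cN^{-1/2}$, and the risk bound holds for these $k$. If $k_1$ is finite, the claim and (6) give $L^+(F_{k_1})\le0$. At that index $p_0\le\min\{\theta,1/2\}$, so $E(F_{k_1})\le2N\theta$.

**Step 4: the later rounds.** Fix $k>k_1$. By Steps 1 and 2, we may assume that every round before $k$ with a split has $\Gamma\ge10^{-5}\bar\tau$. By (6) and $E\ge-2m$,
$$\sum_{t\ge k_1}\eta_t\Gamma_t\le4N\theta+4m\le C\sqrt{N\bar\tau}.$$
Write $F_k=F_{k_1}+b+\xi$, where the constant $b$ collects the rounds without a split. Each of the other rounds has $\|f\|\le\sqrt\Gamma\le C\Gamma/\sqrt{\bar\tau}$. Hence $\|\xi\|\le C\sqrt N$, and in particular $|\xi(0)|\le C$.

The loss on a cell $j\ge1$ is at least $0.4n_j|F(j)|$. So $L^+(F_{k_1})\le0$ implies $\sum_{j\ge1}n_j|F_{k_1}(j)|\le2N$. By Cauchy–Schwarz and Markov's inequality, there is an absolute constant $C_1$ such that $|F_{k_1}(j)+\xi(j)|\le C_1$ for at least half of the cells $j\ge1$.

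If $b<-C_1-1$, these cells have $F_k(j)\le-1$, and the risk is at least $c$. Otherwise $F_k(0)\ge F_{k_1}(0)-C$, so $p_0\ge cN^{-1/2}$. In both cases the bound holds. $\square$

**GRN is flat on this instance.** On the event above, $\|g_k\|^2\ge N^{-1}\sum_{j\ge1}n_j\bar y_j(1-\bar y_j)\ge1/16$, and always $\|g_k\|\le1$. With $C$ and $M$ now denoting the GRN parameters, its regularization $\lambda_k$ lies in $[\rho,2\rho]$, where $\rho=C\sqrt M/2\ge1/4$. The rescaled trees $\rho f$ therefore satisfy Definition 5.1, with weights $(h+\lambda_k)/\rho\in[1,3]$ and learning rate $\eta/\rho\le4$ for $\eta\le1$. The Hessian Lipschitz constant in the norm of [19] has order $\sqrt m$ here, so the values of $M$ required there exceed $1/4$ for large $N$.

### C.2 Proof of Theorem 5.3

Let $\mu=10^{-5}$. There are two cells $A$ and $B$, each of probability $\mu/2$, and $N$ *noise cells*, each of probability $(1-\mu)/N$. Set $p^*(A)=0$ and $p^*(B)=N^{-1/2}$, and let $p^*=1/2$ on the noise cells. The tests are $\{A,B\}$, $\{B\}$ and the individual noise cells.

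Call a noise cell with exactly one sample a *single*. The expected number of singles with a given label is asymptotic to $(1-\mu)e^{\mu-1}N/2>0.18N$. The sum $\sum_jn_j^2$ over noise cells has mean at most $2N$. These quantities have variance $\mathcal O(N)$. Hence, with probability $1-o(1)$, there are at least $N/6$ singles of each label, and
$$\sum_jn_j^2\le3N,\qquad n_A,n_B\ge1,\qquad n_A+n_B\le2\mu N,\qquad\bar y_B\le2N^{-1/2}.$$

In any tree, each noise cell either is alone in its leaf or lies in one common leaf, which we call the *bulk*. If $A$ and $B$ are separated, then $B$ is alone in its leaf. In that case, moving $A$ to the leaf of $B$ needs no extra split, and moving $B$ to the leaf of $A$ saves one.

Let $t_k$ be the leafwise mean of $r$ on the shape chosen in round $k$. It minimizes $\frac12\|r-t\|^2+\tau|t|$ subject to $|t|\le s$. The tree $-t_k$ has admissible leaf values, and $Q_k(-t_k)\le-\frac12\|t_k\|^2$. So (2) gives
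$$L(F_{k+1})\le L(F_k)-\tfrac12\eta_k\|t_k\|^2 .$$
Let $k_1$ be the first index with $L(F_k)\le(\log2-3\mu)N$, possibly infinite.

**Step 1: $k\ge k_1$.** The loss on the noise cells is at least $\mu N$ below its value at $F=0$. As $\log(2p)\le2|p-\frac12|$, we get $\sum_jn_j|p_j-\frac12|\ge\mu N/2$. By Cauchy–Schwarz, $\sum_j(p_j-\frac12)^2\ge\mu^2N/12$, so the risk is at least $c$.

From now on let $k<k_1$, so that
$$\sum_{i<k}\eta_i\|t_i\|^2\le6\mu N.\tag{7}$$

**Step 2: many singles remain unfitted.** Let $b_k$ be the sum of the updates applied to the bulk before round $k$. Call a single $j$ *fresh* if $|F_k(j)-b_k|\le0.2$. We show by induction that there are at least $N/10$ fresh singles of each label.

Suppose that this holds in round $i$. For one of the two labels, all fresh singles have $|r_j|\ge\sigma(-0.2)>0.45$. Compare $t_i$ with the tree that isolates $\min\{|t_i|,\lceil N/10\rceil\}$ of them. This gives $\|t_i\|^2\ge\min\{|t_i|,N\}/50$.

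So at most $50\|t_i\|^2$ noise cells lie outside the bulk, and each moves by at most $4\eta_i$ relative to it. If the claim holds for all $i<k$, then (7) gives $\sum_j|F_k(j)-b_k|\le1200\mu N$. At most $0.06N$ singles are then not fresh, which completes the induction.

**Step 3: separating $A$ from $B$.** Suppose that no round before $k$ separates $A$ from $B$. Then $F_k(A)=F_k(B)$, and the triangle inequality for the Hellinger distance gives risk at least $\mu N^{-1/2}/8$.

Otherwise, consider the first round that separates them, with tree $t$. In that round $|r_A-r_B|=\bar y_B\le2N^{-1/2}$ and $t(B)=r_B$. Moving $A$ to the leaf of $B$ cannot improve the objective, so $|r_A-t(A)|\le2N^{-1/2}$. Moving $B$ to the leaf of $A$ therefore saves a split at a cost of at most $\frac12n_B(4N^{-1/2})^2\le16\mu$. Hence $\tau\le16\mu$.

The saved split could instead isolate any noise cell. So every single satisfies $|r_j-t(j)|\le\sqrt{32\mu}<0.02$. Fresh singles with opposite labels have residuals at least $0.9$ apart, so they cannot both lie in the bulk. Hence $s\ge N/10$.

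With these values of $\tau$ and $s$, every round $i<k$ can isolate $\lceil N/10\rceil$ fresh singles with $|r_j|>0.45$. It follows that $\frac12\|t_i\|^2\ge\frac N{10}(0.1-16\mu)$, so $\|t_i\|^2\ge N/100$. By (7), $\sum_{i<k}\eta_i\le600\mu$. Thus $|F_k(A)|\le1$, and the risk is at least $c$. $\square$
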